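# The Price of Regularity in Online Prediction on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An online graph-labeling algorithm is *regular* if it is permutation-invariant, label-monotone and Markov. Prediction with the Ising model at zero temperature is the model example. We determine what regularity costs. For every graph and every class of labelings, we characterize the best mistake bound of a regular algorithm within a factor of two. For a class on $n$ vertices with dual shatter exponent $d$, zero-temperature prediction on a suitable weighted tree makes $O(n^{1-1/d})$ mistakes. In the worst case no regular algorithm on any graph does better, even for classes that can be learned with a constant number of mistakes. For halfspaces of margin $\gamma$ in $\mathbb R^d$, the best regular bound is $(\Theta(1)/\gamma)^{d/2}$.

## 1 Introduction

Graph-based semi-supervised learning first builds a graph on the data and then spreads the observed labels along it [2, 3]. The usual rules for spreading labels treat a positive example only as evidence for other positives. Herbster, Pasteris and Ghosh [1] made this one of three axioms that define a *regular* algorithm. They proved that their zero-temperature strategies are regular, and that the mistakes of a regular algorithm can be bounded one cluster at a time.

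In [1] regularity is a tool for proving upper bounds. We ask what it rules out. Suppose the learner knows a class containing the true labeling, and may use any graph and any regular algorithm. How many mistakes must it make? We show that 1) the answer is governed by the density of a combinatorial object, the *conflict graph*, 2) zero-temperature prediction on a tree is optimal in the worst case, and 3) the loss against unrestricted algorithms can be polynomial in the number of vertices and exponential in the dimension.

The rest of this section states the axioms and reviews earlier work. Section 2 introduces conflict graphs. Section 3 states the bounds and compares them with those of unrestricted algorithms. The proofs are in the appendices.

**Regular algorithms.** Let $\mathcal G$ be a graph on a set $V$ of $n$ vertices. A *state* $(P,N)$ consists of the disjoint sets of vertices seen so far with labels 1 and 0. We allow randomization, and then the axioms of [1] read as follows.

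- *Permutation-invariant:* the probability of predicting 1 at $x\notin P\cup N$ is a function $p(x\mid P,N)$ of the state.
- *Label-monotone:* $p(x\mid P,N)$ is nondecreasing in $P$ and nonincreasing in $N$.
- *Markov:* $p(x\mid P,N)$ depends only on the component $C$ of $x$ in $\mathcal G-(P\cup N)$ and on the labels of its exterior border $\partial C$.

The Markov axiom is vacuous on the complete graph, and each of the other two is cheap by itself. Littlestone's optimal deterministic algorithm [4] is permutation-invariant. Any deterministic mistake bound can also be met, within a factor of two, by an order-dependent algorithm whose predictions move only toward the latest label. To do this, update the original algorithm only on its own mistakes. After such a mistake on label $y$, predict $y$ until the other label appears, and then resume. The costs found below come from imposing both axioms together.

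**Earlier work.** Without the axioms, the optimal deterministic mistake bound is the Littlestone dimension [4]. For labelings of bounded cutsize there are algorithms that are optimal up to a constant on trees [5, 1], and near-optimal results on general graphs [6]. The lower bounds in these papers hold for all algorithms, so they cannot detect a cost of regularity. Bengio, Delalleau and Le Roux [7] proved lower bounds for local kernel and graph methods on highly variable targets. Ours assume only the axioms and hold for very simple targets.

Other notions of monotone learning ask that more data should reduce the risk [8] or shrink the error region [9, 10]. These differ from label-monotonicity. We know of no earlier analysis of the best mistake bound attainable under the axioms of [1].

## 2 Preliminaries

A *labeling* $h=(h^1,h^0)$ is a pair of disjoint subsets of $V$. It is *total* if $h^1\cup h^0=V$. Partial labelings are needed only to express margins. An example sequence is *consistent* with $h$ if it presents distinct vertices and each vertex given label $y$ lies in $h^y$.

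For a nonempty class $\mathcal H$ of labelings, let $\mathcal R_{\mathcal G}(\mathcal H)$ be the least $M$ such that some regular algorithm on $\mathcal G$ makes at most $M$ expected mistakes on every sequence consistent with a member of $\mathcal H$. Rounding $p$ at $1/2$ preserves regularity and at most doubles the mistakes, so the deterministic optimum is within a factor of two.

We omit the subscript for the complete graph. Since $\mathcal R(\mathcal H)\le\mathcal R_{\mathcal G}(\mathcal H)$, a lower bound on $\mathcal R(\mathcal H)$ applies whichever graph the learner builds.

### 2.1 Conflict graphs

We speak of the *nodes* of a conflict graph, to distinguish them from the vertices of $\mathcal G$.

**Definition 1.** A *conflict graph* for $(\mathcal G,\mathcal H)$ is a finite nonempty bipartite multigraph. Each node $c$ carries a labeling $h_c\in\mathcal H$, with repetitions allowed, and a linear order on its incident edges. Each edge $e$, joining a left node $a$ to a right node $b$, carries a vertex $x_e\in h_a^1\cap h_b^0$. Let $D_e$ be the component of $x_e$ in $\mathcal G-(h_a^0\cup h_b^1)$. We require that $x_f\notin D_e$ whenever $f$ precedes $e$ at $a$ or at $b$.

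The *conflict density* $\sigma_{\mathcal G}(\mathcal H)$ is the supremum, over conflict graphs, of the number of edges divided by the number of nodes.

On the complete graph the requirement becomes
$$f\text{ precedes }e\text{ at }a\ \Rightarrow\ x_f\in h_b^1,\qquad f\text{ precedes }e\text{ at }b\ \Rightarrow\ x_f\in h_a^0. \tag{1}$$

For example, take $V=\{1,\dots,m\}^2$ with coordinates $(s,t)$. Left node $i$ carries the total labeling with $h^1=\{s\le i\}$, and right node $j$ carries the one with $h^1=\{t<j\}$. Join each $i$ to each $j$ by an edge carrying $(i,j)$. Left nodes order their edges by increasing $j$, and right nodes by decreasing $i$. Then (1) holds, so these $2m$ halfplanes have conflict density at least $m/2$.

Conflict graphs play the part here that one-inclusion graphs [11] play for leave-one-out error. If (1) holds for every choice of orders, the edges carrying a given vertex form an induced matching. The conflict graph is then a Ruzsa–Szemerédi graph, an object also used for lower bounds in monotonicity testing [12].

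## 3 Mistake Bounds Analysis

We first show that conflict graphs are the only obstruction to regular prediction (Section 3.1). We then find the worst-case rate over classes of a given dual shatter exponent, and show that zero temperature attains it (Section 3.2). Finally we apply both directions of the characterization to halfspaces (Section 3.3).

### 3.1 The optimal mistake bound of regular algorithms

**Theorem 2** (Proof in Appendix A). *For every graph $\mathcal G$ and class $\mathcal H$,*
$$\sigma_{\mathcal G}(\mathcal H)\ \le\ \mathcal R_{\mathcal G}(\mathcal H)\ \le\ 2\,\sigma_{\mathcal G}(\mathcal H).$$

The lower bound presents all examples of one label first, as in the worst-case sequences of [1, Theorem 4]. The upper bound builds a regular algorithm from a linear program. On the example of Section 2.1, every regular algorithm can be forced to make $m/2$ expected mistakes, while the Halving algorithm makes at most $\log_2(2m)$.

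### 3.2 Zero temperature is optimal in the worst case

Call a rooted tree on $V$ *graded* if its edges have positive integer weights and every edge is strictly heavier than the edges below it. Let $\phi(U)$ be the total weight of the edges leaving $U\subseteq V$. A *minimum cut* for $(P,N)$ is a minimizer of $\phi$ subject to $P\subseteq U\subseteq V\setminus N$.

A *ground-state strategy* is one whose every prediction agrees with some minimum cut for the current state. The strategies `0-Ising` and `longest-path` of [1] are examples, with weights read as edge multiplicities. Another is `least-cut`, which predicts 1 exactly on the vertices that belong to every minimum cut. Appendix B checks that `least-cut` is regular.

On general trees the mistake bound carries a logarithmic factor [5, 1]. On graded trees it does not.

**Theorem 3** (Proof in Appendix B). *On a graded tree, every ground-state strategy makes at most $6\phi(h^1)+2$ mistakes on a sequence consistent with a total labeling $h$.*

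Any $m$ total labelings split $V$ into *cells*, the maximal sets on which each of them is constant. A class has *dual shatter exponent $d$, with constant $K$,* if
$$\text{for all }m\ge1,\text{ any }m\text{ members split }V\text{ into at most }Km^d\text{ cells.} \tag{2}$$
Halfspaces in $\mathbb R^d$ have exponent $d$. Every class satisfies (2) with $K$ and $d$ depending only on its VC dimension [15].

**Theorem 4** (Proof in Appendix B). *If a class of total labelings satisfies (2) with $d>1$, there is a graded tree on $V$ on which every ground-state strategy makes $O_{K,d}(n^{1-1/d})$ mistakes on every sequence consistent with the class.*

The tree comes from the low-crossing construction of Chazelle and Welzl [13], to which we add weights. Once it is built, the algorithm forgets the class. The next theorem shows that, in the worst case, a regular algorithm gains only a constant factor by remembering it.

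**Theorem 5** (Proof in Appendix C). *For all integers $d\ge2$ and $n\ge2^d$, there is a class $\mathcal H$ of total labelings of $n$ vertices such that*

1. *$\mathcal H$ satisfies (2) with $K=d^d$;*
2. *an unrestricted algorithm learns $\mathcal H$ with at most $4^d$ mistakes;*
3. *$\mathcal R(\mathcal H)\ge2^{-d}\,n^{1-1/d}$.*

*The lower bound holds even if all of $V$ is presented in an order that the learner fixes in advance.*

### 3.3 Halfspaces with a margin

Let $V$ be a finite subset of the unit ball of $\mathbb R^d$. The class $\mathcal H_\gamma(V)$ contains, for each unit vector $w$ and real $\theta$, the labeling
$$h^1=\{x\in V:\langle w,x\rangle-\theta\ge\gamma\},\qquad h^0=\{x\in V:\langle w,x\rangle-\theta\le-\gamma\}.$$

**Theorem 6** (Proof in Appendix D). *For all $d\ge2$ and $0<\gamma\le1$,*
$$\Big(\frac1{18\gamma}\Big)^{d/2}\ \le\ \sup_V\,\mathcal R(\mathcal H_\gamma(V))\ \le\ 8\Big(\frac{50}{\gamma}\Big)^{d/2}.$$

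Thus no choice of graph, edge weights or temperature gives a regular algorithm the dimension-free bound of the Perceptron.

**Computational complexity.** The tree of Theorem 4 can be built in time polynomial in $n$ and $|\mathcal H|$ by the reweighting method of [13]. Each prediction of `least-cut` then takes $O(n)$ arithmetic operations by dynamic programming. The algorithm in Theorem 2 solves an exponentially large linear program, and we make no efficiency claim for it.

**Discussion.** The table compares unrestricted algorithms with regular ones that may choose their graph. The first row combines Section 2.1 with Theorems 2 and 4.

| Class | Unrestricted | Regular |
|---|---|---|
| Halfplanes, worst set of $n$ points | $O(\log n)$ | $\Theta(\sqrt n)$ |
| The class of Theorem 5 | at most $4^d$ | $\Theta_d(n^{1-1/d})$ |
| Margin $\gamma$ in $\mathbb R^d$, worst point set | $O(\gamma^{-2})$ | $(\Theta(1)/\gamma)^{d/2}$ |

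By [1], regularity costs only a constant factor when all that is known is a bound on the cutsize in a tree. The table shows how large the cost can be when more is known.

The optimality of zero temperature proved here is over the worst class satisfying (2), and is not a claim about each class. We have not determined the exponent for halfspaces on $n$ arbitrary points of $\mathbb R^d$ when $d\ge3$.

# Technical Appendices

## A The characterization (proof of Theorem 2)

**Lemma 7.** *Let $p$ be regular on $\mathcal G$, and let $x$ be unlabeled in the states $(P,N)$ and $(P',N')$. If the component $D$ of $x$ in $\mathcal G-(N\cup P')$ avoids $P\cup N'$, then $p(x\mid P,N)\le p(x\mid P',N')$.*

*Proof.* The set $D$ is unlabeled in both states, and $\partial D\subseteq N\cup P'$. Put $Z=\partial D\cap N$. Then
$$p(x\mid P,N)\ \le\ p\big(x\mid P\cup(\partial D\setminus Z),\,N\big)\ =\ p\big(x\mid P'\setminus Z,\,N'\cup Z\big)\ \le\ p(x\mid P',N').$$
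The inequalities are label-monotonicity. The equality is the Markov property, since both middle states leave $D$ unlabeled, label $Z$ with 0, and label the rest of $\partial D$ with 1. ∎

**Lower bound.** Fix a conflict graph. The vertices on the edges at any one node are distinct, because $x_e\in D_e$. For a left node $a$, present all of $h_a^0$ and then the vertices on its edges, in order. For a right node $b$, present all of $h_b^1$ and then the vertices on its edges, in order. Each sequence is labeled by its node's labeling.

Consider an edge $e=(a,b)$. The two sequences reach $x_e$ in states $(P,h_a^0)$ and $(h_b^1,N')$, where $P$ and $N'$ avoid $D_e$. By Lemma 7, the two mistake probabilities at $x_e$ sum to
$$1-p(x_e\mid P,h_a^0)+p(x_e\mid h_b^1,N')\ \ge\ 1.$$
Summing over edges and averaging over nodes gives $\mathcal R_{\mathcal G}\ge\sigma_{\mathcal G}$.

**Upper bound.** A *$y$-list* $c$ is a labeling $h_c\in\mathcal H$ together with a sequence of distinct vertices of $h_c^y$. Write $c_{<x}$ for the set of vertices before $x$ in this sequence. A *clash* is a triple $(a,b,x)$ in which $a$ is a 1-list, $b$ is a 0-list, $x$ occurs in both, and the component of $x$ in $\mathcal G-(h_a^0\cup h_b^1)$ avoids $a_{<x}\cup b_{<x}$.

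Let $M^*$ be the least $M$ for which there are numbers $\ell_{c,x}\ge0$, for $x$ in $c$, such that
$$\ell_{a,x}+\ell_{b,x}\ge1\ \text{ for every clash }(a,b,x),\qquad\sum_x\ell_{c,x}\le M\ \text{ for every list }c.$$

*Claim 1: $M^*\le\sigma_{\mathcal G}$.* By linear programming duality there are nonnegative rational weights $\mu_c$ on lists and $z_{abx}$ on clashes, with $\sum\mu_c=1$ and $\sum z_{abx}=M^*$, such that the clashes involving a given pair $(c,x)$ have total weight at most $\mu_c$.

Let $Q$ be a common denominator. Take $Q\mu_c$ nodes for each list $c$, and $Qz_{abx}$ edges carrying $x$ for each clash. The constraint on $(c,x)$ lets us attach the edges involving $(c,x)$ to distinct copies of $c$. Order the edges at each copy as their vertices are ordered in $c$. The result is a conflict graph with $Q$ nodes and $QM^*$ edges.

*Claim 2: $\mathcal R_{\mathcal G}\le2M^*$.* Fix an optimal $\ell$. Say that a 1-list $a$ containing $x$ *supports* $x$ in state $(P,N)$ if the component of $x$ in $\mathcal G-(h_a^0\cup P)$ avoids $a_{<x}\cup N$. Define
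$$p(x\mid P,N)=\max\big(\{0\}\cup\{1-\ell_{a,x}:a\text{ supports }x\text{ in }(P,N)\}\big).$$

Enlarging $P$ or shrinking $N$ preserves support, so $p$ is label-monotone. Support fails exactly when some path from $x$ avoids $h_a^0\cup P$ and ends in $a_{<x}\cup N$. On a shortest such path, every vertex before the last is unlabeled. Its existence therefore depends only on the unlabeled component of $x$ and the labels on its border. Hence $p$ is Markov.

Now take a sequence consistent with $h$. Let $a$ and $b$ be the lists of its positive and negative examples, with $h_a=h_b=h$.

- At a positive example $x$, the state is $(a_{<x},N)$ with $N\subseteq h^0$. So $a$ supports $x$, and the mistake probability is at most $\ell_{a,x}$.
- At a negative example $x$, the state is $(P,b_{<x})$ with $P\subseteq h^1$. If $a'$ supports $x$, then $(a',b,x)$ is a clash, so $1-\ell_{a',x}\le\ell_{b,x}$. The mistake probability is thus at most $\ell_{b,x}$.

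The expected total is at most $2M^*$. ∎

## B Prediction on graded trees (proofs of Theorems 3 and 4)

We begin with a standard uncrossing argument. Let $L(P,N)$ be a minimum cut of least cardinality.

**Lemma 8.** *If $P\subseteq P'$ and $N\supseteq N'$, then $L(P,N)$ is contained in every minimum cut $U'$ for $(P',N')$.*

*Proof.* Put $U=L(P,N)$. The set $U\cup U'$ is feasible for $(P',N')$, so $\phi(U\cup U')\ge\phi(U')$. Submodularity of $\phi$ gives $\phi(U\cap U')\le\phi(U)$. Since $U\cap U'$ is feasible for $(P,N)$, it equals $U$. ∎

In particular, `least-cut` predicts 1 exactly on $L(P,N)$ and is label-monotone. It is Markov because the minimization separates over the components of unlabeled vertices.

**Proof of Theorem 3.** By symmetry it suffices to bound the mistakes on positive examples by $3\phi(h^1)+1$.

Let $(P_t,N_t)$ be the state after $t-1$ examples, and put $U_t=L(P_t,h^0)$. These are subsets of $h^1$ with $\phi(U_t)\le\phi(h^1)$, and they increase with $t$ by Lemma 8. If the strategy errs on a positive example $x$ at trial $t$, some minimum cut for $(P_t,N_t)$ omits $x$. Lemma 8 then gives $x\in U_{t+1}\setminus U_t$. So it is enough to count the distinct nonempty sets $U_t$.

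Let $\mathrm{ch}(v)$ be the number of children of $v$, and define
$$\Psi(U)=2\phi(U)+\sum_{v\in U}(\mathrm{ch}(v)-1).$$
For a connected set $S$, the sum equals $k(S)-1$, where $k(S)$ is the number of edges leaving $S$ downward. Both terms of $\Psi$ are additive over components. Each component of a nonempty $U\ne V$ contributes at least 1, while $\Psi(V)=-1$. Since $k(S)\le\phi(S)$, we obtain
$$-1\le\Psi(U)\le3\phi(U)-1\qquad(U\ne\emptyset).$$

It remains to show that the integer $\Psi$ strictly increases whenever $\emptyset\ne U_t\subsetneq U_{t+1}$. Summing over the components $S$ of $U_{t+1}\setminus U_t$,
$$\Psi(U_{t+1})-\Psi(U_t)=\sum_S\big(2\Delta_S+k(S)-1\big),\qquad\Delta_S=\phi(U_t\cup S)-\phi(U_t).$$
Here $\Delta_S\ge0$, because $U_t\cup S$ is feasible for $(P_t,h^0)$. So a term with $k(S)\ge2$ is positive.

Suppose $k(S)\le1$. As $S\ne V$, its boundary is either a single edge, or one upward and one downward edge, whose weights differ. The number $\Delta_S$ is a signed sum of these weights, so it is nonzero. Hence $\Delta_S\ge1$ and the term is again positive. ∎

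**Proof of Theorem 4.** We use the following theorem of Chazelle and Welzl [13], in the sharp form given by Haussler's packing lemma [14] (see [15]). *Under (2) with $d>1$, every $W\subseteq V$ of even size has a perfect matching in which each labeling of the class separates at most $C|W|^{1-1/d}$ pairs, where $C=C(K,d)$.*

Start with all vertices active. In round $j=1,2,\dots$, apply this theorem to the active vertices, setting one aside if their number is odd. In each pair, make one vertex a child of the other, give the edge weight $j$, and deactivate the child. Stop when one vertex remains.

A vertex acquires all its children before its parent, so the tree is graded. If round $j$ takes place, it starts with $\lceil n/2^{j-1}\rceil\le4n/2^j$ active vertices. Thus every $h$ in the class has
$$\phi(h^1)\le C\sum_{j\ge1}j\,(4n/2^j)^{1-1/d}=O_{K,d}(n^{1-1/d}),$$
and Theorem 3 applies. ∎

## C The matching lower bound (proof of Theorem 5)

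The construction uses norm forms, which also underlie the lower bounds for discrepancy in [16].

Put $r=d-1$, and let $q$ be the power of two with $q^d\le n<(2q)^d$. The vertices are the points of $\mathbb F_q^r\times\mathbb F_q$, together with $n-q^d$ padding vertices that are always labeled 0. Let $\mathcal P$ be the space of polynomials over $\mathbb F_q$ in $r$ variables of degree at most $r$. For $f\in\mathcal P$, put
$$\Gamma_f=\{(u,f(u)):u\in\mathbb F_q^r\}.$$
The class has two total labelings for each $f$. In the first, $h^1=\Gamma_f$. In the second, $h^1=\mathbb F_q^d\setminus\Gamma_f$.

*Part 1.* Over any field, $m$ polynomials of degree at most $r$ in $d$ variables have at most $\binom{mr+d}{d}$ zero-patterns [17]. Apply this to the polynomials $z-f(u)$. The padding adds at most one cell, so the number of cells is at most
$$\binom{mr+d}{d}+1\le(mr+1)^d\le(dm)^d.$$

*Part 2.* The learner predicts 0 on the padding and ignores it. It first assumes that the target is of the first kind, and predicts 1 at $(u,z)$ only if the linear equations given by the positive examples force $f(u)=z$. Under this assumption each mistake adds an independent equation, so there are at most $\dim\mathcal P=\binom{2r}{r}$ mistakes. If this number is exceeded, or the equations become inconsistent, it restarts with the labels exchanged. The total is at most $2\binom{2r}{r}+1\le4^d$.

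*Part 3.* Identify $\mathbb F_q^r$ with $\mathbb F_{q^r}$. The field norm is then a polynomial $\nu\in\mathcal P$ that vanishes only at $0$.

Take a left node for each $f\in\mathcal P$, carrying its labeling of the first kind. Take a right node for each $g\in\mathcal P$, carrying its labeling of the second kind. For every $f$ and $u\in\mathbb F_q^r$, join $f$ to
$$g=f+\nu(\,\cdot-u)$$
by an edge $e$ carrying $x_e=(u,f(u))$. Then $\Gamma_f\cap\Gamma_g=\{x_e\}$.

Each node has exactly one edge for each $u$, so its $q^r$ edges carry distinct vertices. Those at $f$ lie in $\Gamma_f$, and those at $g$ lie in $\Gamma_g$. Hence (1) holds for any orders, and Theorem 2 gives
$$\mathcal R(\mathcal H)\ge q^r/2\ge2^{-d}n^{1-1/d}.$$

Finally, fix any order on $V$, and present all of $V$ under each node's labeling. For an edge $e=(a,b)$ we have $h_a^1\setminus\{x_e\}\subseteq h_b^1$. By label-monotonicity, the two mistake probabilities at $x_e$ again sum to at least 1. Summing over edges and averaging over nodes gives the same bound. ∎

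## D Halfspaces (proof of Theorem 6)

### D.1 The lower bound

Put $\delta=9\gamma$. Let $A$ be a maximal subset of the unit ball of $\mathbb R^{d-2}$ with pairwise distances at least $\sqrt{2\delta}$. Comparing volumes gives $|A|\ge(2\delta)^{-(d-2)/2}$. When $d=2$, the set $A$ is a single point. Let $I=A\times(\delta\mathbb Z\cap[0,1])$, so that $|I|\ge2(2\delta)^{-d/2}$.

Take the complete bipartite graph with a copy of $I$ on each side. The edge between $a=(\alpha,i)$ and $b=(\beta,j)$ carries the point
$$x_{ab}=\Big(\alpha+\beta,\ \ \tfrac12\|\alpha\|^2+\langle\alpha,\beta\rangle+i,\ \ \tfrac12\|\beta\|^2+\langle\alpha,\beta\rangle+j\Big)\in\mathbb R^d.$$
Define the affine functions
$$F_a(u,s,t)=s-\langle\alpha,u\rangle+\tfrac12\|\alpha\|^2-i,\qquad G_b(u,s,t)=t-\langle\beta,u\rangle+\tfrac12\|\beta\|^2-j.$$
For $a'=(\alpha',i')$, expanding gives
$$F_a(x_{a'b})=\tfrac12\|\alpha'-\alpha\|^2+\big(i'+\langle\alpha',\beta\rangle\big)-\big(i+\langle\alpha,\beta\rangle\big). \tag{3}$$
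In particular $F_a(x_{ab})=0$.

Let $b$ order its neighbors by nonincreasing $i+\langle\alpha,\beta\rangle$. If $a'$ precedes $a$, then (3) is at least $\delta$. Indeed, either $\alpha'\ne\alpha$ and the first term is at least $\delta$, or $\alpha'=\alpha$ and $i'\ge i+\delta$. Symmetrically, let $a$ order its neighbors by nonincreasing $j+\langle\alpha,\beta\rangle$. Then $G_b(x_{ab})=0$, and $G_b(x_{ab'})\ge\delta$ whenever $b'$ precedes $b$.

Consequently we have a conflict graph as soon as

- $h_a$ gives label 1 where $F_a\le0$ and label 0 where $F_a\ge\delta$, and
- $h_b$ gives label 0 where $G_b\le0$ and label 1 where $G_b\ge\delta$.

The gradients of $F_a$ and $G_b$ have norm at most $\sqrt2$. So the hyperplanes $F_a=\delta/2$ and $G_b=\delta/2$ give these labels with margin $\delta/(2\sqrt2)$.

We have $\|\alpha+\beta\|\le2$, and the last two coordinates of $x_{ab}$ lie in $[-\frac12,\frac52]$. All the points are therefore within distance 3 of $(0,1,1)$. After translating and scaling them into the unit ball, the margin is at least $\delta/(6\sqrt2)\ge\gamma$. The conflict graph has density $|I|/2\ge(18\gamma)^{-d/2}$, and Theorem 2 applies. ∎

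### D.2 The upper bound

The next lemma adapts Dudley's argument for approximating convex bodies [18].

**Lemma 9.** *Let $0<\varepsilon\le1$. If $x_1,\dots,x_k$ lie in the unit ball of $\mathbb R^{d-1}$, and each is at distance at least $\varepsilon$ from the convex hull of its predecessors, then $k\le(25/\varepsilon)^{d/2}$.*

*Proof.* Choose unit vectors $w_t$ with $\langle w_t,x_t-x_{t'}\rangle\ge\varepsilon$ for all $t'<t$. Put $\rho=\sqrt\varepsilon$, and cover the ball of radius 2 by at most $(1+4/\rho)^{d-1}$ balls of radius $\rho$. Assign each $t$ to a center within distance $\rho$ of $x_t+w_t$.

If $t'<t$ are both assigned to $z$, and $v=x_t-x_{t'}$, then
$$\|z-x_{t'}\|^2-\|z-x_t\|^2=\|v\|^2+2\langle z-x_t,v\rangle\ge\|v\|^2+2\varepsilon-2\rho\|v\|\ge\varepsilon.$$
These squared distances lie in $[(1-\rho)^2,(1+\rho)^2]$, an interval of length $4\rho$. So each center receives at most $1+4/\rho$ indices, and $k\le(1+4/\rho)^d\le(5/\rho)^d$. ∎

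Take any conflict graph for $\mathcal H_\gamma(V)$ on the complete graph, and fix a hyperplane defining the labeling of each node. Charge each edge $e$ to the endpoint whose hyperplane is nearer to $x_e$, breaking ties arbitrarily. Let $s_e\ge\gamma$ be that distance.

Fix a node $c$ and an edge $e$ charged to it, other than the first edge at $c$. By (1), the hyperplane of the other endpoint separates $x_e$ from all earlier vertices at $c$. So $x_e$ is at distance at least $s_e$ from their convex hull. In particular $s_e\le2$.

Group these edges by the interval $[\tau_j,\frac32\tau_j)$ containing $s_e$, where $\tau_j=(3/2)^j\gamma$. The vertices of group $j$ lie on one side of the hyperplane of $c$, in a slab of width $\tau_j/2$. Project them orthogonally onto the parallel hyperplane through the origin. Each projection is at distance at least $\frac{\sqrt3}2\tau_j\ge\tau_j/2$ from the hull of the earlier projections in its group. Lemma 9 with $\varepsilon=\tau_j/2$ bounds the size of the group by $(50/\tau_j)^{d/2}$.

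The number of edges charged to $c$ is therefore at most
$$1+(50/\gamma)^{d/2}\sum_{j\ge0}(2/3)^{jd/2}\ \le\ 4\,(50/\gamma)^{d/2}.$$
This bounds the conflict density, and Theorem 2 completes the proof. ∎
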